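# One margin, one tail: a short average case analysis of multichannel greedy algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gribonval, Rauhut, Schnass and Vandergheynst proved that, for jointly sparse signals with Gaussian coefficients, simultaneous orthogonal matching pursuit ($p$-SOMP) errs with a probability that decays as the number of channels grows. We give a short proof of their general theorem. It covers every $p\in[1,\infty]$, sensing dictionaries, noise and partial recovery, with the same exponent and a slightly smaller prefactor. The proof applies one tail bound to the normalised margin between a good and a bad atom. For $p=1$ it needs only Markov's inequality and a one-dimensional integral. The guarantees for thresholding, and those based on Babel functions and isometry constants, take a few more lines each.

**Key-words:** joint sparsity, greedy algorithms, OMP, thresholding, average case analysis.

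## 1 Introduction

Greedy algorithms look for the atoms present in a signal by comparing correlations. For a dictionary of coherence $\mu$, worst case estimates justify this for about $\mu^{-1}$ atoms. Gribonval, Rauhut, Schnass and Vandergheynst [1] showed that supports of size about $\mu^{-2}$ come within reach when many channels share a support and have independent Gaussian coefficients. Their central result is the general recovery theorem for $p$-SOMP, [1, Theorem 6.1], from which they derive their Theorems 3.4–3.6.

Their proof places an intermediate level between the good and the bad correlations. It estimates two tails, using inequalities for maxima of Gaussian norms, and solves an equation to balance them. The solution depends on the atoms already selected, so it must then be bounded uniformly. Eldar and Rauhut [2, Appendix III] reuse these concentration inequalities for $p=2$. Determe et al. [3] also use an intermediate level, in a model with Gaussian noise. Heckel and Bölcskei [4] state sub-Gaussian variants.

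We keep three ideas from [1]: testing the remaining atom of largest variance, the constants $c_0,d_0$, and the union bound over selected sets. The rest is replaced as follows.

- We normalise the two competing correlations and treat their weighted difference as one random variable. The exponent of [1] is read off from its mean and Lipschitz constant. The intermediate level, the inequalities for maxima, the balancing and the uniform estimate all disappear.
- For $p=1$, the case of [1, Theorems 3.2 and 3.4–3.6], no concentration of measure theorem is needed.
- One use of the normal equations replaces the pseudo-inverse estimates of [1, Lemmas 6.2–6.4]. The final calculation left out of [1, Section 6.5] is no longer required.

Bounding errors pair by pair is a standard device in detection and coding theory. The use of the normal equations is borrowed from Foucart's analysis of hard thresholding pursuit [5]. No result of [1] is used in our proofs.

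### 1.1 Signal model

Let $\Phi=(\varphi_k)_{k=1}^K$ and $\Psi=(\psi_k)_{k=1}^K$ be real matrices of the same size with unit columns, the dictionary and the sensing dictionary. Fix a support $\Lambda$ of size $S$, with $1\le S<K$. The $N$ channels are the columns of
$$Y=\Phi_\Lambda DU+E.$$
Here $D=\operatorname{diag}(\sigma_i)_{i\in\Lambda}$ with $\sigma_i>0$, the $S\times N$ matrix $U$ has independent standard Gaussian entries, and $E$ is deterministic. We write $\sigma^{(M)}$ for the $M$-th largest $\sigma_i$, and $\sigma_{\max},\sigma_{\min}$ for the extreme values.

### 1.2 Recovery problem

Fix $1\le p\le\infty$. The *$p$-thresholding* algorithm returns the $S$ indices with the largest scores $\|\psi_k^\star Y\|_p$.

Let $Q_J$ be the orthogonal projection onto the orthogonal complement of $\{\varphi_j:j\in J\}$. The *$p$-SOMP* algorithm starts from $J=\emptyset$. At each step it adds to $J$ an index that maximises the score $\|\psi_k^\star Q_JY\|_p$.

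Ties are broken arbitrarily. An algorithm *recovers* $\Lambda$ if its $S$ selections form exactly this set.

## 2 Technical tools and notations

### 2.1 Babel functions and isometry constants

We use the quantities of [1]. The noise level is
$$\eta=\max_{i\in\Lambda}\|\psi_i^\star E\|_p+\max_{\ell\notin\Lambda}\|\psi_\ell^\star E\|_p .$$
With the sign convention $\langle\psi_i,\varphi_i\rangle>0$, set
$$\beta=\min_{i\in\Lambda}\langle\psi_i,\varphi_i\rangle,\qquad 
\mu_2(\Lambda)=\max_{\ell\notin\Lambda}\|\psi_\ell^\star\Phi_\Lambda\|_2,\qquad
\mu_2^{in}(\Lambda)=\max_{i\in\Lambda}\|\psi_i^\star\Phi_{\Lambda\setminus\{i\}}\|_2 .$$
Let $\delta_\Lambda$ be the operator norm of $\Phi_\Lambda^\star\Phi_\Lambda-I$. The maxima of $\mu_2(T)$ and $\delta_T$ over $|T|\le s$ are denoted by $\mu_2(s)$ and $\delta_s$. Finally,
$$c_0=\min_{J\subsetneq\Lambda}\ \min_{i\in\Lambda\setminus J}|\psi_i^\star Q_J\varphi_i|,\qquad
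d_0=\max_{J\subsetneq\Lambda}\ \max_{\ell\notin\Lambda}\|\psi_\ell^\star Q_J\Phi_{\Lambda\setminus J}\|_2 .$$

### 2.2 A tail bound for margins

For a standard Gaussian vector $Z\in\mathbb R^N$, put
$$C=\mathbb E\|Z\|_p,\qquad L=\max_{\|z\|_2=1}\|z\|_p,\qquad A=\frac{C^2}{2L^2}.$$
These are the constants $C_p(N),L_p(N),A_p(N)$ of [1]. For $p=1$ they equal $\sqrt{2/\pi}\,N$, $\sqrt N$ and $N/\pi$.

For general $p$ we use the same textbook fact as [1], see [6, eq. (2.35)]. If $G$ is a standard Gaussian vector and $f$ is $\lambda$-Lipschitz for the Euclidean norm, then
$$\mathbb P\big(f(G)\le \mathbb Ef(G)-t\big)\le e^{-t^2/(2\lambda^2)}\qquad(t>0).\tag{2.1}$$

**Lemma 2.1.** *Let $u,v\in\mathbb R^S$ be unit row vectors, let $c,d\ge0$ with $c+d>0$, and put*
$$F=c\|uU\|_p-d\|vU\|_p .$$
*Then for every $\gamma>0$,*
$$\mathbb P\big(F\le(c-d)C-\gamma(c+d)C\big)\le e^{-A\gamma^2}.$$

*Proof.* Both $uU$ and $vU$ are standard Gaussian vectors, so $\mathbb EF=(c-d)C$. In terms of the Frobenius norm we have $\|u(U-U')\|_p\le L\|U-U'\|_{\rm Fr}$, and likewise for $v$. Hence $F$ is a $(c+d)L$-Lipschitz function of $U$. Apply (2.1) with $t=\gamma(c+d)C$. ∎

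*Alternative proof for $p=1$, without (2.1).* Let $g$ be a standard Gaussian variable. Completing the square gives, for every real $s$,
$$\mathbb Ee^{s|g|}=e^{s^2/2}h(s),\qquad h(s)=2\,\mathbb P(g\le s).$$
The function $\log h$ is concave, because $h(s)/h'(s)=\int_0^\infty e^{st-t^2/2}\,dt$ is increasing. It therefore lies below its tangent $s\sqrt{2/\pi}$ at $0$. Multiplying over the channels gives $\mathbb Ee^{s(\|Z\|_1-C)}\le e^{Ns^2/2}$.

The variable $W=\big((c-d)C-F\big)/(c+d)$ is a convex combination of $C-\|uU\|_1$ and $\|vU\|_1-C$. So $\mathbb Ee^{sW}\le e^{Ns^2/2}$ by convexity of the exponential. Markov's inequality with $s=\gamma C/N$ gives $\mathbb P(W\ge\gamma C)\le e^{-N\gamma^2/\pi}$. ∎

Neither proof requires $uU$ and $vU$ to be independent.

## 3 Main results

The first statement is [1, Theorem 5.2], which contains [1, Theorem 3.2].

**Theorem 3.1 (Thresholding).** *Put $c=\beta\sigma_{\min}$ and $d=\mu_2(\Lambda)\sigma_{\max}$. If $\eta<(c-d)C$, then $p$-thresholding fails to recover $\Lambda$ with probability at most*
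$$Ke^{-A\gamma^2},\qquad\text{where}\quad\gamma=\frac{c-d-\eta/C}{c+d}.$$

The main theorem places no restriction on the ratio $\sigma_{\max}/\sigma_{\min}$.

**Theorem 3.2 ($p$-SOMP).** *Let $\Phi_\Lambda^\star E=0$, $1\le M\le S$, $c\le c_0$ and $d\ge d_0$. If $\eta<(c-d)C\sigma^{(M)}$, then $p$-SOMP selects an index outside $\Lambda$ during its first $M$ steps with probability at most*
$$(K-S)\sum_{m=0}^{M-1}\binom Sm\, e^{-A\gamma^2},\qquad\text{where}\quad
\gamma=\frac{c-d-\eta/(C\sigma^{(M)})}{c+d}.\tag{3.1}$$
*If $\Psi=\Phi$ and $M=S$, the same bound holds for the probability of not recovering $\Lambda$.*

Taking $c=c_0$ and $d=d_0$ gives [1, Theorem 6.1], with $K-S$ in place of $K-S+1$. Other choices give conditions that are easier to interpret.

**Corollary 3.3.** *Let $\Psi=\Phi$, $\Phi_\Lambda^\star E=0$ and $\nu=\eta/(C\sigma_{\min})$. In each of the following cases, $p$-SOMP fails to recover $\Lambda$ with probability at most $K2^Se^{-A\gamma^2}$.*

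*(a) $\delta_\Lambda<1$, and*
$$\kappa:=1-\frac{\mu_2^{in}(\Lambda)+\mu_2(\Lambda)}{1-\delta_\Lambda}>\nu,\qquad 
\gamma=\frac{\kappa-\nu}{\kappa+2\mu_2(\Lambda)/(1-\delta_\Lambda)}.$$

*(b) $\delta_\Lambda\le1/3$ and $\gamma=1-3\mu_2(S)-\nu>0$.*

*(c) $\gamma=1-3\delta_{S+1}-\nu>0$.*

For $p=1$, part (c) is [1, Theorem 3.5].

Part (a) is [1, Theorem 3.4] with the denominator that the proof in [1] yields. The printed formula [1, (3.11)] has denominator $\kappa$, and Appendix A shows that this version is false.

If $\Lambda$ is random and independent of $U$, conditioning on $\Lambda$ in (b) gives the bound $K2^Se^{-A\gamma^2}+\mathbb P(\delta_\Lambda>1/3)$. This is the algorithmic part of [1, Theorem 3.6], without its loss of a factor $0.9$ in $\gamma$. The last term concerns only the dictionary. It is estimated in [1] by quoting a theorem of Tropp, and we leave that step unchanged.

## 4 Average case analysis for thresholding

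*Proof of Theorem 3.1.* Write $\psi_k^\star\Phi_\Lambda D=a_ku_k$ with $a_k\ge0$ and $u_k$ a unit row vector. Then $a_i\ge c$ for $i\in\Lambda$, and $a_\ell\le d$ for $\ell\notin\Lambda$.

Apply Lemma 2.1 with weights $(1,0)$ on $\Lambda$ and $(0,1)$ off $\Lambda$. Outside an event of probability at most $Ke^{-A\gamma^2}$, all $i\in\Lambda$ satisfy $\|u_iU\|_p>(1-\gamma)C$ and all $\ell\notin\Lambda$ satisfy $\|u_\ell U\|_p<(1+\gamma)C$. In that case
$$\|\psi_i^\star Y\|_p-\|\psi_\ell^\star Y\|_p>(1-\gamma)cC-(1+\gamma)dC-\eta=0. \qquad∎$$

## 5 Average case analysis of OMP

### 5.1 Spirit of the proof

To be selected, a bad atom must score at least as high as the remaining good atom $i$ of largest variance. After division by $\sigma_i$, the noiseless margin between their scores is at least a variable $F$ as in Lemma 2.1. The selected set affects only the directions $u$ and $v$, and the bound of the lemma does not depend on them.

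### 5.2 Proof of Theorem 3.2

Fix $J\subset\Lambda$ with $|J|<M$, and fix $\ell\notin\Lambda$. Choose $i\in\Lambda\setminus J$ with $\sigma_i$ largest, so that $\sigma_i\ge\sigma^{(M)}$. Write
$$\psi_i^\star Q_J\Phi_\Lambda D=au,\qquad\psi_\ell^\star Q_J\Phi_\Lambda D=bv,$$
with $a,b\ge0$ and deterministic unit row vectors $u,v$.

The $i$-th entry of the first row shows that $a\ge c\sigma_i$. The second row vanishes on $J$, and $\sigma_k\le\sigma_i$ on $\Lambda\setminus J$, so $b\le d\sigma_i$. Since $Q_JE=E$, the triangle inequality gives
$$\|\psi_i^\star Q_JY\|_p-\|\psi_\ell^\star Q_JY\|_p\ \ge\ \sigma_iF-\eta,\qquad F=c\|uU\|_p-d\|vU\|_p .$$
The right side is positive unless
$$F\le\eta/\sigma^{(M)}=(c-d)C-\gamma(c+d)C,$$
which has probability at most $e^{-A\gamma^2}$ by Lemma 2.1.

Summing over the pairs $(J,\ell)$ gives (3.1). Outside these events, at every $J\subset\Lambda$ with $|J|<M$, some index of $\Lambda$ scores strictly higher than all indices outside $\Lambda$. By induction, the first $M$ selections lie in $\Lambda$.

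The winning scores are then positive. If $\Psi=\Phi$, indices already selected score zero, so the selections are distinct. ∎

### 5.3 Bounds on $c_0$ and $d_0$

The following lemma is needed only for the corollary.

**Lemma 5.1.** *If $\delta_\Lambda<1$ and $\rho=(1-\delta_\Lambda^2)^{-1/2}$, then*
$$c_0\ge\beta-\rho\,\delta_\Lambda\,\mu_2^{in}(\Lambda),\qquad d_0\le\rho\,\mu_2(\Lambda).$$

*Proof.* Let $J\subsetneq\Lambda$, and let $x\in\mathbb R^\Lambda$ be a unit vector vanishing on $J$. Write $Q_J\Phi_\Lambda x=\Phi_\Lambda w$, where $w=x-z$ and $z$ is supported on $J$.

Since $\Phi_J^\star\Phi_\Lambda w=0$, the vector $(\Phi_\Lambda^\star\Phi_\Lambda-I)w$ agrees with $z$ on $J$. Hence $\|z\|_2\le\delta_\Lambda\|w\|_2$. Together with $\|w\|_2^2=1+\|z\|_2^2$, this gives $\|w\|_2\le\rho$ and $\|z\|_2\le\rho\delta_\Lambda$.

For $\ell\notin\Lambda$, Cauchy–Schwarz gives $|\psi_\ell^\star\Phi_\Lambda w|\le\rho\mu_2(\Lambda)$, and the supremum over $x$ bounds $d_0$. For $x=e_i$ with $i\in\Lambda\setminus J$, it gives $\psi_i^\star\Phi_\Lambda w\ge\beta-\mu_2^{in}(\Lambda)\|z\|_2$, which bounds $c_0$. ∎

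### 5.4 Proof of Corollary 3.3

Here $\beta=1$, and $\rho\delta_\Lambda\le\rho\le(1-\delta_\Lambda)^{-1}$. We apply Theorem 3.2 with $M=S$ and with constants justified by Lemma 5.1.

(a) Take $c=1-\mu_2^{in}(\Lambda)/(1-\delta_\Lambda)$ and $d=\mu_2(\Lambda)/(1-\delta_\Lambda)$. Then $c-d=\kappa$ and $c+d=\kappa+2d$.

(b) Both $\mu_2(\Lambda)$ and $\mu_2^{in}(\Lambda)$ are at most $\mu_2(S)$, and $\rho\le3/2$. Take $d=\frac32\mu_2(S)$ and $c=1-d$. Then $c-d=1-3\mu_2(S)$ and $c+d=1$.

(c) For $\ell\notin T$, the vector $\Phi_T^\star\varphi_\ell$ is part of a column of $\Phi_{T\cup\{\ell\}}^\star\Phi_{T\cup\{\ell\}}-I$. Hence $\mu_2(S)\le\delta_{S+1}$. Also $\delta_\Lambda\le\delta_{S+1}<1/3$, so (b) applies with a value of $\gamma$ at least as large. ∎

## 6 Conclusions and outlook

The average case theorem for $p$-SOMP reduces to one tail bound for each pair $(J,\ell)$. The shorter argument also allows better constants. With $\delta=\delta_{S+1}<1$ and $\Psi=\Phi$, Lemma 5.1 permits $c=1-\delta^2/\sqrt{1-\delta^2}$ and $d=\delta/\sqrt{1-\delta^2}$. Then $c>d$ whenever $\delta+\delta^2+\delta^3<1$. This covers $\delta\le0.54$, compared with $\delta<1/3$ in [1].

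The authors of [1] ask whether the factor $2^S$ from the union bound can be avoided. Appendix B shows that a factor exponential in $S$ is necessary in the generality of Theorem 3.2. We do not settle the question for $\Psi=\Phi$. Neither appendix is used in the proofs above.

## A The denominator in Corollary 3.3(a)

Take $p=1$, $\Psi=\Phi$, $\Lambda=\{1,2\}$, $D=I$, $E=0$ and
$$\varphi_1=e_1,\qquad\varphi_2=e_2,\qquad\varphi_3=r\,\frac{e_1+e_2}{\sqrt2}+\sqrt{1-r^2}\,e_3\qquad(0<r<1).$$
Then $\kappa=1-r$. With denominator $\kappa$ we would have $\gamma=1$, and so a failure probability of at most $12e^{-N/\pi}$ for every $r$.

Let $U_1,U_2$ be the rows of $U$, and put $V=(U_1+U_2)/\sqrt2$. The first step fails if $r\|V\|_1>\max_k\|U_k\|_1$. Letting $r\uparrow1$, we would obtain
$$\mathbb P\big(\|V\|_1-\|U_1\|_1>0,\ \|V\|_1-\|U_2\|_1>0\big)\le12e^{-N/\pi}.$$
This pair of differences is a sum of $N$ i.i.d. centred vectors with nonsingular covariance. By the central limit theorem the left side has a positive limit, a contradiction.

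## B An exponential factor is necessary

**Proposition B.1.** *There are an integer $B$ and instances of Theorem 3.2 with $p=1$, $M=S=BN$, $K=S+1$ and a fixed $\gamma>0$, for which the probability of a wrong selection tends to $1$ as $N\to\infty$. Hence the prefactor in (3.1) cannot be replaced by $Ke^{o(S)}$.*

*Proof.* Let $e_0,\dots,e_{S+1}$ be orthonormal, let $\varepsilon=1/4$, and let $\mathbf 1$ be the row of $N$ ones. Take $\Lambda=\{1,\dots,S\}$, $D=I$, $E=\varepsilon e_0\mathbf 1$ and
$$\varphi_k=e_k,\quad\psi_k=\frac{e_k+e_0}{\sqrt2}\quad(k\in\Lambda),\qquad
\varphi_K=\psi_K=\frac{\varepsilon}{\sqrt{2S}}\sum_{k\in\Lambda}e_k+\sqrt{1-\varepsilon^2/2}\;e_{S+1}.$$
Then $c_0=1/\sqrt2$, $d_0=\varepsilon/\sqrt2$ and $\eta=\varepsilon N/\sqrt2$. So $\gamma=(1-\varepsilon-\varepsilon\sqrt{\pi/2})/(1+\varepsilon)>0$.

Multiply all scores by $\sqrt2$, and let $U_k$ be the rows of $U$. At a set $J\subset\Lambda$:

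- an index $k\in\Lambda\setminus J$ scores $T_k=\|U_k+\varepsilon\mathbf 1\|_1$;
- an index in $J$ scores $\varepsilon N$;
- the bad index scores $\varepsilon S^{-1/2}\|\sum_{k\in\Lambda\setminus J}U_k\|_1$.

Put $\tau=\mathbb ET_k\in[\varepsilon N,2N]$. Unless it errs earlier, the algorithm reaches $J_*=\{k:T_k>\tau\}$, where every index of $\Lambda$ scores at most $2N$.

The variables $\xi_k=N^{-1/2}\langle U_k,\mathbf 1\rangle\,1_{\{T_k\le\tau\}}$ are i.i.d. with second moment at most $1$. By the central limit theorem, $N^{-1/2}(\langle U_k,\mathbf 1\rangle,\,T_k-\tau)$ converges in law to a centred Gaussian pair $(G,H)$ with
$$\mathbb E[GH]=\mathbb E\big[g|g+\varepsilon|\big]=\mathbb E\operatorname{sgn}(g+\varepsilon)>0.$$
By uniform integrability, $\mathbb E\xi_k\to\mathbb E[G\,1_{\{H\le0\}}]=:-2\theta<0$. Chebyshev's inequality gives $|\sum_k\xi_k|\ge\theta S$ with probability tending to $1$.

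On that event $J_*\ne\Lambda$. Since $\|x\|_1\ge|\langle x,\mathbf 1\rangle|$, the bad index scores at least $\varepsilon\theta\sqrt{SN}=\varepsilon\theta\sqrt B\,N$ at $J_*$. It is therefore selected if $B>4/(\varepsilon\theta)^2$. ∎

## References

[1] R. Gribonval, H. Rauhut, K. Schnass and P. Vandergheynst. Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms. IRISA report PI 1848, 2007; *J. Fourier Anal. Appl.* 14:655–687, 2008. All statement numbers and comments refer to the 2007 report.

[2] Y. C. Eldar and H. Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Trans. Inform. Theory* 56(1):505–519, 2010.

[3] J.-F. Determe, J. Louveaux, L. Jacques and F. Horlin. On the noise robustness of simultaneous orthogonal matching pursuit. *IEEE Trans. Signal Process.* 65(4):864–875, 2017.

[4] R. Heckel and H. Bölcskei. Joint sparsity with different measurement matrices. arXiv:1210.2272, 2012.

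[5] S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.* 49(6):2543–2563, 2011.

[6] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.
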